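\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\alg}{\texttt{PIKE}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\GOE}{GOE}
\allowdisplaybreaks

\title{The Price of User-Level Privacy in\\ Federated Representation Learning}
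\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated representation learning (FRL), $M$ clients with $N$ samples each train a shared representation of width $k\ll d$ and keep personal heads. Privacy is one of the main reasons for keeping the representation small, yet its statistical price has not been known, even when all client models fit the representation exactly. We determine this price in the under-parameterized regime, where no such fit is assumed. Under user-level $\rho$-zero-concentrated differential privacy, the minimax excess risk over the best linear model of width $k$ is
\[
\Theta\Big(\min\Big\{1,\ \frac kN+\frac{k}{M\sqrt\rho}\Big(\sqrt d+\frac d{\sqrt N}\Big)\Big\}\Big)
\]
with a trusted aggregator. Without one, $M$ is replaced by $\sqrt M$. The bounds match up to constants when $N\ge k\log^2(2dMN)$, and up to one logarithm otherwise. The rate is attained by a polynomial-time federated algorithm, \alg, which needs no spectral gap, no warm start and no linear ground truth. Its width is exactly $k$ for isotropic inputs, and $O(k)$ for unknown, well-conditioned, client-specific covariances. For $N\le d$ we also find the optimal rate as a function of the spectrum, which settles the realizable problem studied in earlier work. The main tool is a block Krylov iteration that reveals a single noisy Gram matrix piece by piece and spends privacy only on the pieces that it reveals.
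\end{abstract}

\section{Introduction}

A representation shared between tasks lets each task be solved from few samples \cite{du,tjj}. Federated representation learning (FRL) applies this idea to clients who keep their own data: the representation is trained jointly, and each client fits a small head \cite{collins}.

Most of the theory assumes that one representation of the chosen width expresses every client's model. Liu, Shen and Yang \cite{lsy} argued that this is unrealistic, and began the study of the \emph{under-parameterized} regime, in which the learner competes with the best model of a given width. They gave computation, communication and privacy as reasons to keep the width small. Their algorithm has no privacy guarantee, so the relation between width and privacy was left unquantified.

A small representation can still reveal the data of a client. The usual protection is user-level differential privacy. Private FRL algorithms exist \cite{jain,shen,szb}, but their theory for regression has three limitations.
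\begin{itemize}
\item \textbf{Exact structure.} The guarantees for efficient algorithms assume isotropic inputs and client models that lie in a common subspace and cover it well.
\item \textbf{Use of local data.} The best privacy terms have the form $\tilde O(\mathrm{poly}(k)\,d^2/(M\varepsilon)^2)$. They do not show how far larger local datasets can substitute for more clients.
\item \textbf{Optimality.} To our knowledge, no matching lower bound is known, even under these assumptions.
\end{itemize}
This paper removes all three limitations. Its contributions are the following.
\begin{itemize}
\item \textbf{Algorithm design.} \alg\ (private Krylov estimation) combines local gradient steps with a private computation of the dominant subspace. The Krylov rounds query mutually orthogonal parts of one matrix, so their sensitivities add up by Pythagoras' theorem. Each message contains $O(dk)$ numbers.

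\item \textbf{Theoretical guarantees.} We find the minimax excess risk in the central model and in the fully interactive local model (Theorem~\ref{thm:main}). In the central model, the conditions for a small excess risk $\eta$ are
\[
N\gtrsim \frac k\eta\qquad\text{and}\qquad M\gtrsim\frac{k}{\eta\sqrt\rho}\Big(\sqrt d+\frac d{\sqrt N}\Big).
\]
In the local model the required number of clients is squared. Local data thus lowers the number of clients until $N\approx d$, and then stops helping. In the realizable, well-conditioned setting of earlier work with $N\le d$, the optimal central privacy term is $k^2d^2/(NM^2\rho)$.

\item \textbf{Technical contributions.} We couple the private iteration with an \emph{exact} Krylov iteration on one perturbed matrix. The same samples are used in all Krylov rounds, and the privacy guarantee itself controls the resulting dependence. A perturbation inequality for rank truncation then gives spectrum-dependent rates with no gap assumption. One Fisher information bound gives the lower bounds in both trust models.
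\end{itemize}

\section{Related Work}

\textbf{Representation learning.}
Rates for a shared linear subspace were established in \cite{du,tjj} and sharpened in \cite{niu,cck}; see \cite{ding} for a recent first-order method. These results concern exactly low-rank models without privacy.

\smallskip\noindent\textbf{Federated representation learning.}
FedRep \cite{collins} converges linearly in the realizable case. FLUTE \cite{lsy} recovers the best rank-$k$ approximation of the client models, given isotropic inputs and a gap after the $k$-th singular value. Its sample bound contains the squared Frobenius norm of the model matrix, so for client models of norm about one it asks for $N\gtrsim\max\{d,M\}$. Our guarantees are informative for $N\ll d$.

\smallskip\noindent\textbf{Private personalization.}
The closest works are those of Jain et al.\ \cite{jain}, who formulated private personalization in the model used here, Shen et al.\ \cite{shen}, and Snedeker, Zhou and Bassily \cite{szb}. Aliakbarpour et al.\ \cite{ali} separate several privacy models for multitask learning. For a single shared parameter, the gain of $\sqrt N$ from local data is due to Levy et al.\ \cite{levy}. Our lower bounds follow the fingerprinting and score-attack method \cite{buv,su,cwz}, in its Fisher information form \cite{bco,ccv}.

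\smallskip\noindent\textbf{Low-rank matrix approximation.}
With isotropic inputs and $N=\infty$, our problem is private PCA. Its cost of order $k\sqrt d/M$ was determined by Dwork et al.\ \cite{gauss}. Later work covers noisy power iteration \cite{hp}, and Gaussian-like data with a spectral gap \cite{lkjo,cxz}.

We borrow several tools. Polynomial filters give gap-free analyses of block Krylov methods \cite{musco}. Orthogonal queries reveal independent parts of a Gaussian matrix, a fact used for query lower bounds in \cite{ser}. Our stopping rule is an individual privacy filter \cite{fz}, and the principle that privacy permits data reuse comes from \cite{dfhprr}. The width factor $\kappa^2$ for exact hard thresholding is due to Liu and Barber \cite{lb}. The excess-risk identity \eqref{eq:reg} is a form of the one in \cite{rw}.

\section{Problem Formulation}

\textbf{Notations.}
The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Projections are orthogonal, and $P^\perp=I-P$. We put $\|X\|_{\psi_2}=\inf\{b:\E e^{X^2/b^2}\le2\}$, so that $\E X^2\le\|X\|_{\psi_2}^2$. The law $\GOE(\sigma^2)$ is that of $\sigma(A+A^\top)/2$, where $A$ is a standard Gaussian $d\times d$ matrix. It has variance $\sigma^2$ in every symmetric direction of unit Frobenius norm.

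\smallskip\noindent\textbf{FL with a common representation.}
Client $i\in[M]$ holds $N$ independent samples $(x,y)\in\R^d\times\R$ from its own distribution, independently of the other clients. For $\Theta=[\theta_1,\dots,\theta_M]$ let
\[
F_i(\theta)=\E_i(y-x^\top\theta)^2,\qquad F(\Theta)=\sum_iF_i(\theta_i).
\]
A model of width $m$ is $\Theta=BW$, with representation $B\in\R^{d\times m}$ and heads $W=[w_1,\dots,w_M]$. Let $\Theta^*$ minimize $F$ over matrices of rank at most $k$. The \emph{excess risk} of a learner is
\[
\cE=\frac1M\big(\E F(BW)-F(\Theta^*)\big).
\]

\begin{assumption}\label{ass}
For every client, $I\preceq\E_ixx^\top\preceq\kappa I$, $\|y\|_{\psi_2}\le K$, and $\|v^\top x\|_{\psi_2}\le K$ for all unit vectors $v$.
\end{assumption}

The learner knows $\kappa$ and $K$. Nothing else is assumed about the relation between $x$ and $y$. In particular, the best linear predictors of the clients may span all of $\R^d$. Isotropic inputs, as in \cite{lsy}, correspond to $\kappa=1$.

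\smallskip\noindent\textbf{User-level privacy.}
A protocol produces a public transcript $\mathsf T$, which determines $B$. Client $i$ computes $w_i$ from $\mathsf T$ and its own data, and does not publish it.

\begin{definition}[Private FRL]
A protocol is \emph{$\rho$-private} if replacing the whole dataset of any one client changes the law of $\mathsf T$ by at most $\alpha\rho$ in R\'enyi divergence of order $\alpha$, for all $\alpha>1$. This is zero-concentrated differential privacy \cite{bs}. In the \emph{central model}, a trusted party with access to all the data produces $\mathsf T$. In the \emph{local model}, each entry of $\mathsf T$ is either public randomness, or is computed by one client from its data, its private randomness and the earlier entries. A client may speak any number of times.
\end{definition}

We take $0<\rho\le1$ and write
\begin{equation}\label{eq:params}
\chi=\begin{cases}M^2&\text{central model,}\\ M&\text{local model,}\end{cases}\qquad
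\nu=\sqrt{\frac{d\,(1+d/N)}{\chi\rho}},\qquad s=\frac{d+M}{MN}.
\end{equation}
These will be the privacy cost $\nu$ and the statistical cost $s$ of one direction of the representation. We also put
\[
\Lambda=\log(2dMN),\qquad\omega=1+\Lambda\sqrt{k/N}.
\]
Positive constants $C,c,C_1,C_2$ depend only on $K$, $\kappa$ and a slack parameter $\gamma\in(0,1]$. In the lower bounds they are universal.

\section{The \alg\ Algorithm}

\subsection{Challenges}

A client with $N\ll d$ samples holds an estimate of its model that is mostly noise. That noise averages out across clients, but it inflates the sensitivity.

\begin{example}
Let $k=1$, let the inputs be standard Gaussian, and let the client models be $\pm v$ for a unit vector $v$. The local estimate $u_i=\frac1N\sum yx$ has $\|u_i\|^2\approx d/N$. To release $\sum_iu_iu_i^\top$, the Gaussian mechanism adds noise of operator norm about $d^{3/2}/(N\sqrt\rho)$, and $M$ must exceed this. The optimal number of clients is $d/\sqrt{N\rho}$, which is smaller by a factor $\sqrt{d/N}$.
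\end{example}

Multiplying $u_iu_i^\top$ by a few public vectors reduces the sensitivity, provided that these vectors are nearly orthogonal to the noise in $u_i$. Two difficulties follow. The public vectors are computed from $u_i$. Also, without a spectral gap many multiplications are needed, and ordinary composition charges for each of them.

\subsection{A New Aggregation Rule}

Let $0=\Pi_0\preceq\Pi_1\preceq\cdots$ be projections in $\R^d$. For symmetric $A$ define
\[
\cT_\ell(A)=A-\Pi_\ell^\perp A\Pi_\ell^\perp,\qquad\cD_\ell=\cT_\ell-\cT_{\ell-1}.
\]
Knowing $\cT_\ell(A)$ is equivalent to knowing $A\Pi_\ell$. The maps $\cT_\ell$ are nested projections for the Frobenius inner product, so the $\cD_\ell$ are mutually orthogonal projections. For every vector $u$,
\begin{equation}\label{eq:pyth}
\sum_{j\le\ell}\|\cD_j(uu^\top)\|_F^2=\|\cT_\ell(uu^\top)\|_F^2=\|u\|^4-\|\Pi_\ell^\perp u\|^4\le2\|u\|^2\|\Pi_\ell u\|^2.
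\end{equation}
Algorithm~\ref{alg:krylov} releases the pieces $\cD_\ell$ of a Gram matrix one at a time. A client stops contributing when its total in \eqref{eq:pyth} would exceed $r^2$.

\begin{algorithm}[h]
\caption{Private Krylov aggregation}\label{alg:krylov}
\begin{algorithmic}[1]
\STATE \textbf{Input:} client vectors $u_i$, block size $m$, depth $L$, batch size $n$, budget $\rho'$.
\STATE Set $r^2=C_1\big(1+\frac{d+\Lambda}n\big)\big(1+\frac{mL+\Lambda}n\big)$ and $\sigma^2=2r^2/\rho'$.
\STATE Publish a standard Gaussian $\Omega\in\R^{d\times m}$. Let $\Pi_1$ project onto $\ran\Omega$.
\FOR{$\ell=1,\dots,L$}
\STATE Client $i$ sets $A_{i\ell}=u_iu_i^\top$ if $\|\cT_\ell(u_iu_i^\top)\|_F\le r$, and $A_{i\ell}=0$ otherwise.
\STATE \emph{Central model:} publish $H_\ell=\cD_\ell(\sum_iA_{i\ell}+G_\ell)$, with fresh $G_\ell\sim\GOE(\sigma^2)$.
\STATE \emph{Local model:} client $i$ publishes $\cD_\ell(A_{i\ell}+G_{i\ell})$, with fresh $G_{i\ell}\sim\GOE(\sigma^2)$. Let $H_\ell$ be the sum.
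\STATE Let $\Pi_{\ell+1}$ project onto $\ran\Pi_\ell+\ran\big((H_1+\dots+H_\ell)\Pi_\ell\big)$.
\ENDFOR
\STATE \textbf{Output:} $\Omega$, $\Pi_L$ and $\widehat H=H_1+\dots+H_L$.
\end{algorithmic}
\end{algorithm}

Since $H_\ell\Pi_{\ell-1}=0$, the new directions in round $\ell$ come only from the image of $\ran(\Pi_\ell-\Pi_{\ell-1})$. By induction, each round adds at most $m$ dimensions, and $\rank\Pi_L\le mL$. A message is determined by its product with a basis of $\ran(\Pi_\ell-\Pi_{\ell-1})$, so it takes at most $dm$ numbers. The central version needs a trusted party only to form noisy sums.

\subsection{\alg\ for the Linear Model}

Let $\clip$ be the projection onto the ball of radius $K$. All clients start from $\theta_i=0$. A phase with batch size $n$ has three steps.

\smallskip\noindent\textbf{Client update.}
On $n$ unused samples, client $i$ computes
\[
g_i=\mathbf 1\Big\{\frac1n\sum(x^\top\theta_i-y)^2\le8K^4\Big\}\cdot\frac2n\sum(x^\top\theta_i-y)x,\qquad u_i=\theta_i-\frac{g_i}{2\kappa}.
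\]

\noindent\textbf{Server update.}
The parties run Algorithm~\ref{alg:krylov}. The server extracts a projection $P$ of rank at most $m$, as specified below, and publishes an orthonormal basis $B$ of its range.

\smallskip\noindent\textbf{Head update.}
Client $i$ sets $\theta_i=\clip(Pu_i)$ and $w_i=B^\top\theta_i$.

\smallskip
There are two schedules. In both, $C_1$ and $C_2$ are sufficiently large constants.
\begin{itemize}
\item \emph{Single-phase \alg}, for $\kappa=1$. Use $m=k$, $n=N$, $\rho'=\rho$ and $L=\lceil C_2\Lambda\sqrt{N/k}\rceil$. Let $P$ maximize $\ip P{\widehat H}$ over rank-$k$ projections $P\preceq\Pi_L$. This is an eigenvector computation.

\item \emph{Multi-phase \alg}, for any $\kappa$. Use $m=\lceil(1+\gamma)\kappa^2k\rceil$ and $L=2\lceil C_2\Lambda\rceil$, and let $P$ project onto $\ran(\widehat H^L\Omega)$. Put $q=1-\gamma/(16\kappa)$. Let $T$ be the number of integers $j\ge0$ with $(1-q^{1/4})q^{j/4}N\ge1$. Phase $t\in[T]$ uses
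\[
a_t=(1-q^{1/4})q^{(T-t)/4},\qquad n=\lfloor a_tN\rfloor,\qquad\rho'=a_t\rho.
\]
Note that $\sum_ta_t\le1$. Using public randomness, return the model of phase $t$ with probability $(1-q)q^{T-t}$, and the zero model with the remaining probability $q^T$.
\end{itemize}

\section{Theoretical Guarantees}

\subsection{Main Results}

\begin{theorem}[Minimax excess risk]\label{thm:main}
There is a universal $c_0>0$ such that the following holds in both trust models. Let $K\ge4$ and $k\le m\le c_0d$, and suppose that $\kappa=1$ or $m\ge(1+\gamma)\kappa^2k$. If $N\ge k\Lambda^2$, then
\[
c\,\min\Big\{1,\frac kN+k\nu\Big\}\ \le\ \inf\,\sup\ \cE\ \le\ C\,\min\Big\{1,\frac kN+k\nu\Big\}.
\]
The infimum is over $\rho$-private protocols of width at most $m$, and the supremum is over instances satisfying Assumption~\ref{ass}. The upper bound is attained by \alg. For smaller $N$ the lower bound is unchanged, and the upper bound holds with $(1+\Lambda)\nu$ in place of $\nu$.
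\end{theorem}

This follows from the next three theorems. Running times count real arithmetic operations, Gaussian draws and eigendecompositions.

\begin{theorem}[Exact width]\label{thm:exact}
Let Assumption~\ref{ass} hold with $\kappa=1$, and let $k\le\min\{d,N\}$. Let $\Phi$ have columns $\E_i[yx]$, and let $\Delta\ge0$ be the gap between the $k$-th and $(k+1)$-th eigenvalues of $\Phi\Phi^\top/M$ (the latter is $0$ if $k=d$). Single-phase \alg\ is $\rho$-private, has width $k$, runs in polynomial time with $O(\Lambda\sqrt{N/k})$ rounds, and satisfies
\[
\cE\le Ck\Big(s+\frac1{\sqrt{MN}}+\min\Big\{\omega\nu,\frac{\omega^2\nu^2}\Delta\Big\}\Big).
\]
\end{theorem}

\begin{theorem}[Heterogeneous covariances]\label{thm:het}
Let Assumption~\ref{ass} hold, with $k\le N$ and $\lceil(1+\gamma)\kappa^2k\rceil\le d$. Let $\lambda_j$ range over the nonzero eigenvalues of $\Theta^*\Theta^{*\top}/M$. Multi-phase \alg\ is $\rho$-private, has width at most $\lceil(1+\gamma)\kappa^2k\rceil$, runs in polynomial time with $O(\Lambda^2)$ rounds, and satisfies
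\[
\cE\le C\Big(ks+\sum_j\min\Big\{\lambda_j,\frac{\omega^2\nu^2}{\lambda_j}\Big\}\Big).
\]
The algorithm does not use the $\lambda_j$.
\end{theorem}

A \emph{Gaussian instance} has $x\sim\mathcal N(0,I)$ and $y\mid x\sim\mathcal N(x^\top\phi_i,1)$ at client $i$, with $\|\phi_i\|\le2$. It satisfies Assumption~\ref{ass} with $\kappa=1$ and $K=4$, and $\Phi=[\phi_1,\dots,\phi_M]$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider any $\rho$-private protocol in either trust model, with no limit on computation or communication.
\begin{enumerate}
\item[(a)] If $k\le m\le c_0d$ and the protocol has width at most $m$, then some Gaussian instance has $\cE\ge c\min\{1,k/N+k\nu\}$.
\item[(b)] Let $N\le d$ and $2k\le d$. Let $\lambda_1\ge\dots\ge\lambda_k\ge s+C\log(2M)/M$ and $\sum_j\lambda_j\le1$. Whatever the width of the protocol, some Gaussian instance has
\[
\cE\ge c\Big(ks+\sum_j\min\Big\{\lambda_j,\frac{\nu^2}{\lambda_j}\Big\}\Big),
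\]
with $\rank\Phi=k$ and with the $j$-th eigenvalue of $\Phi\Phi^\top/M$ in $[\lambda_j/4,4\lambda_j]$ for all $j\le k$.
\end{enumerate}
Both parts also hold for $(\varepsilon,\delta)$-differentially private protocols with $\varepsilon\le1$ and $\delta\le(dM)^{-4}$, on setting $\rho=\varepsilon^2$.
\end{theorem}

\begin{remark}
In the setting of \cite{jain,shen,szb} with constant label noise, $\Phi$ has rank $k$ and, in the well-conditioned case, $\lambda_j\asymp1/k$. If $N\le d$, then $1/\sqrt{MN}\le s$. For $k\Lambda^2\le N\le d$, and in the range of Theorem~\ref{thm:lower}(b), the optimal central rate at width exactly $k$ is therefore
\[
\min\Big\{1,\ \frac kN+\frac{kd}{MN}+\frac{k^2d^2}{NM^2\rho}\Big\}.
\]
\end{remark}

\begin{remark}
The results make precise the link between privacy and small models suggested in \cite{lsy}. Suppose that the client models have a large rank $k$, as in Theorem~\ref{thm:lower}(b), and that $N\ge k\Lambda^2$. Let $k'=\#\{j:\lambda_j\ge\nu\}$. Theorem~\ref{thm:het}, applied with $k'$ in place of $k$, already matches the lower bound, because discarding the other directions costs only $O(\sum_{j>k'}\lambda_j)$. Thus a model of width at most $2k'\le2/\nu$ is within a constant factor of every private learner, however wide.
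\end{remark}

\begin{remark}
For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\rho=\varepsilon^2/(9\log(1/\delta))$ gives $(\varepsilon,\delta)$-differential privacy \cite{bs}. In that model our bounds determine $\nu$ up to a factor $\sqrt{\log(1/\delta)}$. The floor $k\sqrt d/(M\varepsilon)$, which persists as $N\to\infty$, is proved with client models that are only approximately low-rank. By contrast, sufficiently spread points that lie exactly in a subspace allow private recovery from a number of users independent of $d$ \cite{ss}.
\end{remark}

\subsection{Proof Sketch}

\textbf{Challenges of the analysis.}
The Krylov subspace depends on the vectors whose sensitivity it must control. Fresh noise enters in every round. Finally, a bound on the operator norm of that noise suggests a cost of $\nu$ for every direction, whereas a strong direction should cost only $\nu^2/\lambda_j$.

\smallskip\noindent\textbf{Main steps of the proof.}
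Step~1 proves privacy from \eqref{eq:pyth}. Privacy then implies that the Krylov subspace is nearly independent of any one client's sampling noise, so with high probability no client stops. On that event the noise pieces assemble into one Gaussian matrix $G$, and the protocol is an exact Krylov method on $\sum_iu_iu_i^\top+G$. Step~2 analyzes that method without a gap. Step~3 converts the resulting approximate invariance into a bound on the error of rank truncation.

For the lower bounds, each client belongs to a hidden group $j$ with probability $\lambda_j$. Privacy makes the information about that group's direction scale as $\lambda_j^2$ instead of $\lambda_j$. The full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{General \alg}

Under Assumption~\ref{ass}, each client risk satisfies
\begin{equation}\label{eq:curv}
\|\theta'-\theta\|^2\le F_i(\theta')-F_i(\theta)-\ip{\nabla F_i(\theta)}{\theta'-\theta}\le\kappa\|\theta'-\theta\|^2.
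\end{equation}
The multi-phase analysis uses little else about the squared loss.

\begin{theorem}[General losses]\label{thm:gen}
Let the $F_i$ be differentiable functions that satisfy \eqref{eq:curv} and $\|\nabla F_i(0)\|\le2K$. Suppose that for $\|\theta\|\le K$, client $i$ can compute from $n$ samples a vector $g_i$ with $\|\ip v{g_i-\nabla F_i(\theta)}\|_{\psi_2}\le K'/\sqrt n$ for all unit $v$. With these $g_i$, the conclusions of Theorem~\ref{thm:het} hold, with constants that also depend on $K'$.
\end{theorem}

After rescaling, this covers the logistic loss with a fixed weight decay, on sub-Gaussian features from any fixed map, such as a frozen network. The vector $g_i$ is then the ordinary minibatch gradient.

\section{Conclusion}

Each direction of a private shared representation costs $1/N+\nu$ in the worst case, and this cost can be attained efficiently without realizability or a spectral gap. We have treated $K$ and $\kappa$ as constants, so the sharp rate for vanishing label noise remains open, as does the factor $\omega$ for $N<k\Lambda^2$. For client-specific covariances we allow a constant factor more width. At exact width that problem contains weighted low-rank approximation, which is NP-hard in general \cite{gg}.

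\appendix

\section{Analysis of the \alg\ Algorithm}\label{app:upper}

\subsection{Preliminaries}

We use Bernstein's inequality and the following standard facts \cite[Chapters 2 and 4]{versh}. The last two follow from a net argument and need no independence.
\begin{enumerate}
\item[(S1)] Independent centered variables satisfy $\|\sum_iX_i\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$.
\item[(S2)] If $\|v^\top\xi\|_{\psi_2}\le b$ for all unit $v$, and $\Pi$ is a fixed projection of rank $p$, then $\|\Pi\xi\|^2\le Cb^2(p+z)$ with probability at least $1-e^{-z}$.
\item[(S3)] If $A\in\R^{p\times p'}$ and $\|v^\top Av'\|_{\psi_2}\le b$ for all unit $v,v'$, then $\E\|A\|^2\le Cb^2(p+p')$.
\end{enumerate}

For a unit vector $v$, the strictly convex function $t\mapsto F_i(tv)$ is minimized at $\E_i[y\,x^\top v]/\E_i(x^\top v)^2$. By Cauchy--Schwarz, this number lies in $[-K,K]$. Since rescaling a column does not raise the rank, we obtain
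\begin{equation}\label{eq:clip}
F_i(\clip\theta)\le F_i(\theta),\qquad\|\theta_i^*\|\le K.
\end{equation}
All models produced by \alg\ have columns of norm at most $K$, so $F(BW)-F(\Theta^*)\le CM$ always.

When studying one phase, we condition on all earlier phases. Let $\Theta$ be the current model, and write
\[
U=[u_1,\dots,u_M]=\Theta-\frac{\nabla F(\Theta)}{2\kappa}+\Xi.
\]
The columns $\xi_i$ of $\Xi$ are independent, and $\|u_i-\xi_i\|\le C$.

\begin{lemma}[Sampling noise]\label{lem:noise}
For all unit $v$, $\|v^\top\xi_i\|_{\psi_2}\le C/\sqrt n$. Moreover $\|\E\xi_i\|\le Ce^{-n/2}$ and $\E\|\Xi\|^2\le C(d+M)/n$.
\end{lemma}

\begin{proof}
The residual $x^\top\theta_i-y$ has $\psi_2$ norm at most $2K^2$. By the exponential Markov inequality, the indicator in $g_i$ vanishes with probability at most $2^ne^{-2n}\le e^{-n}$. Cauchy--Schwarz in each direction gives the bound on $\E\xi_i$.

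Put $X=\ip v{g_i-\nabla F_i(\theta_i)}/(4K^3)$. For $t\le4$, Bernstein's inequality gives
\[
\Pr(|X|>t)\le e^{-n}+2e^{-cnt^2}\le3e^{-c'nt^2}.
\]
For $t>4$, let $Q=\frac1n\sum(v^\top x)^2/K^2$. The indicator and Cauchy--Schwarz give $|X|\le1+\sqrt{2Q}$. So $|X|>t$ forces $Q>t^2/4$, which has probability at most $2^ne^{-nt^2/4}\le e^{-nt^2/8}$. This proves the $\psi_2$ bound.

Finally, apply (S1) and (S3) to $\Xi-\E\Xi$, and note that $\|\E\Xi\|_F^2\le CM/n$.
\end{proof}

\subsection{Step 1: Privacy and an Exact Coupling}

\begin{lemma}[Privacy]\label{lem:priv}
Algorithm~\ref{alg:krylov} is $\rho'$-private with respect to replacing one $u_i$. Both schedules of \alg\ are $\rho$-private, for arbitrary datasets.
\end{lemma}

\begin{proof}
Fix two inputs that differ at client $i$, and fix a transcript. Each client's state is a function of its data and the transcript, so only the contribution of client $i$ differs.

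The quantity $\|\cT_\ell(u_iu_i^\top)\|_F$ is nondecreasing in $\ell$. By \eqref{eq:pyth} and the stopping rule, $\sum_\ell\|\cD_\ell(A_{i\ell})\|_F^2\le r^2$ for either input. Given the past, the release containing this contribution is an isotropic Gaussian of variance $\sigma^2$ on the range of $\cD_\ell$. The differences $\mu_\ell$ between the two means therefore satisfy
\[
\sum_\ell\frac{\|\mu_\ell\|_F^2}{2\sigma^2}\le\frac{4r^2}{2\sigma^2}=\rho'.
\]

Let $Z_\ell$ be the conditional likelihood ratio of this release. Under the second input, the factor $Z_\ell^\alpha\exp(-\alpha(\alpha-1)\|\mu_\ell\|_F^2/(2\sigma^2))$ has conditional mean one. The product of these factors has mean one, so $\E\prod_\ell Z_\ell^\alpha\le e^{\alpha(\alpha-1)\rho'}$. This is the first claim. Taking the product over all phases gives the second, since the budgets sum to at most $\rho$.
\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
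In each phase there is a matrix $G\sim\GOE(\sigma^2M^2/\chi)$, independent of $(U,\Omega)$, such that $H=UU^\top+G$ satisfies
\begin{equation}\label{eq:couple}
\widehat H\Pi_L=H\Pi_L,\qquad\ran(H^j\Omega)\subseteq\ran\Pi_L\quad(0\le j<L)
\end{equation}
with probability at least $1-C/N$.
\end{lemma}

\begin{proof}
\emph{No client stops.} Fix $i$. Let $\Pi_L'$ come from a run in which $u_i$ is replaced by an independent copy. Then $\Pi_L'$ is independent of $u_i$ and has rank at most $mL$. By (S2),
\[
\Pr\Big(\|\Pi_L'u_i\|^2>C\Big(1+\frac{mL+\Lambda}n\Big)\Big)\le e^{-2\Lambda}.
\]
If two laws $\mathbb P,\mathbb Q$ have R\'enyi divergence of order two at most $2\rho'\le2$, Cauchy--Schwarz gives $\mathbb P(A)\le e\sqrt{\mathbb Q(A)}$ for every event $A$. Apply this conditionally on $U$ and the copy, using Lemma~\ref{lem:priv}, and then average with Jensen's inequality. The displayed event, with $\Pi_L$ in place of $\Pi_L'$, has probability at most $e^{1-\Lambda}$.

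By (S2) again, $\|u_i\|^2\le C(1+(d+\Lambda)/n)$ except with probability $e^{-\Lambda}$. Take a union bound over $i$ and use \eqref{eq:pyth}. For large $C_1$, with probability at least $1-C/N$, we have $A_{i\ell}=u_iu_i^\top$ for all $i$ and $\ell$.

\emph{The noise is a single matrix.} In the local model put $G_\ell=\sum_iG_{i\ell}$. In both models $G_\ell\sim\GOE(\bar\sigma^2)$, with $\bar\sigma^2=\sigma^2M^2/\chi$. Take one more independent copy $G_{L+1}$, let $\cD_{L+1}=\mathrm{Id}-\cT_L$ in this proof, and put
\[
G=\sum_{\ell\le L+1}\cD_\ell(G_\ell).
\]
Each $\cD_\ell$ is determined before $G_\ell$ is drawn. Hence, for a fixed symmetric $A$, successive conditioning gives
\[
\E\Big[\prod_{\ell\le L+1}\exp\Big(\mathrm i\ip{\cD_\ell A}{G_\ell}+\frac{\bar\sigma^2}2\|\cD_\ell A\|_F^2\Big)\,\Big|\,U,\Omega\Big]=1.
\]
Since $\sum_\ell\|\cD_\ell A\|_F^2=\|A\|_F^2$, this says that $\E[e^{\mathrm i\ip AG}\mid U,\Omega]=e^{-\bar\sigma^2\|A\|_F^2/2}$. So $G$ has the claimed law and independence.

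Also $\cD_\ell(G)=\cD_\ell(G_\ell)$. If no client stops, then $H_1+\dots+H_\ell=\cT_\ell(H)$, and so $(H_1+\dots+H_\ell)\Pi_\ell=H\Pi_\ell$. Induction on $\ell$ gives \eqref{eq:couple}.
\end{proof}

Write $\tau=\|G\|$. Each phase has $n\ge aN/2$ and $\rho'=a\rho$, where $a=1$ or $a=a_t$. Since $k\le N$, both schedules have $mL\le C\Lambda\sqrt{kN}$. Hence $r^2\le Ca^{-2}\omega^2(1+d/N)$, and (S3) gives
\begin{equation}\label{eq:tau}
\E\tau^2\le\frac{Cd\sigma^2M^2}\chi\le Ca^{-3}(M\omega\nu)^2.
\end{equation}

\subsection{Step 2: Polynomial Filters without a Gap}

Let $\Gamma=d^3N^2$ and $\beta\in(0,1]$. Call a polynomial $f$ a \emph{$\beta$-filter} if
\[
|f|\le\frac\beta\Gamma\ \text{ on }\Big[0,\frac1{1+\beta}\Big],\qquad|f|\le1\ \text{ on }[0,1],\qquad f\ge1\ \text{ on }[1,\infty),\qquad f(z)\ge\frac{z\Gamma}\beta\ \text{ for }z\ge1+\beta.
\]
The monomial $z^L$ is a $\beta$-filter when $(1+\beta)^{L-1}\ge\Gamma/\beta$.

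With $T_j$ the Chebyshev polynomial, $zT_j((1+\beta)z)/T_j(1+\beta)$ is a $\beta$-filter when $j\ge\sqrt{15/\beta}\,\log(2\Gamma/\beta)$. Indeed, $|T_j|\le1$ on $[0,1]$, and $T_j(z)=\cosh(j\operatorname{arccosh}z)$ for $z\ge1$. The derivative of $\operatorname{arccosh}$ is at least $(15\beta)^{-1/2}$ on $(1,(1+\beta)^2]$. So both $T_j(1+\beta)$ and $T_j((1+\beta)^2)/T_j(1+\beta)$ are at least $\frac12e^{j\sqrt{\beta/15}}\ge\Gamma/\beta$.

\begin{lemma}\label{lem:filter}
Let $A\succ0$ be independent of $\Omega$, and let $b$ be its $m$-th largest eigenvalue. Let $f$ be a $\beta$-filter, and let $P$ project onto $\ran(f(A/b)\Omega)$. With probability at least $1-2/N$, $P$ has rank $m$,
\[
\|P^\perp AP\|\le3\beta b,\qquad P^\perp AP^\perp\preceq(1+2\beta)bI,\qquad PAP\succeq(1-2\beta)bP,
\]
and $\ip{P'-P}A\le4m\beta b$ for every rank-$m$ projection $P'$.
\end{lemma}

\begin{proof}
Work in an ordered eigenbasis of $A$, in which $\Omega$ is still standard Gaussian. Let $\Omega_1$ be its first $m$ rows and $\Omega_2$ the rest. The distance from a column of $\Omega_1$ to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-1/N$ all these distances exceed $1/(mN)$, and then $\|\Omega_1^{-1}\|\le m^{3/2}N$. By Markov's inequality, $\|\Omega_2\|_F\le d\sqrt N$ with probability at least $1-1/N$. So we may assume $\|\Omega_2\Omega_1^{-1}\|\le\Gamma$.

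Write $f(A/b)=\diag(f_1,f_2)$ in blocks, so that $f_1\succeq I$ and $\|f_2\|\le1$. The range of $P$ is the graph $\{(v,Sv):v\in\R^m\}$ of $S=f_2\Omega_2\Omega_1^{-1}f_1^{-1}$. Split
\[
A-bI=A_++A_0+A_-
\]
according to whether the eigenvalue of $A$ is above $(1+\beta)b$, in between, or below $b/(1+\beta)$. We claim that
\begin{equation}\label{eq:three}
\|A_0\|\le\beta b,\qquad\|A_-P\|\le\beta b,\qquad\|P^\perp A_+\|\le\beta b.
\end{equation}
The first bound is immediate. For the second, the component of $(v,Sv)$ in the lowest spectral subspace has norm at most $(\beta/\Gamma)\Gamma\|v\|$, and $\|A_-\|\le b$. For the third, $\|P^\perp(v,0)\|\le\|Sv\|\le\Gamma\|f_1^{-1}v\|$. The matrix $A_+$ is supported in the first block, and $\|f_1^{-1}A_+\|\le b\beta/\Gamma$.

Since $A_+\succeq0\succeq A_-$, the three matrix bounds follow from \eqref{eq:three}. Finally, $\tr P'=\tr P$ and $\rank A_+\le m$, so
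\[
\ip{P'-P}A\le\tr(P^\perp A_+)+2m\|A_0\|-\ip P{A_-}\le4m\beta b.\qedhere
\]
\end{proof}

\subsection{Step 3: The Error of Private Rank Truncation}

Consider a phase of multi-phase \alg, and set $\beta=\gamma^2/576$. For large $C_2$, $z^L$ is a $\beta$-filter. On the event \eqref{eq:couple} we have $\widehat H^L\Omega=H^L\Omega=|H|^L\Omega$, because $L$ is even. The matrix $|H|$ is almost surely positive definite. Since $H\succeq-\tau I$, we have $\||H|-UU^\top\|\le3\tau$.

Apply Lemma~\ref{lem:filter} to $A=|H|$. Put $X=PU$, $R=P^\perp U$ and $\zeta=3\beta b+3\tau$. With probability at least $1-C/N$, $P$ has rank $m$ and
\begin{equation}\label{eq:inv}
\|RX^\top\|\le\zeta,\qquad\|R\|^2\le b+\zeta,\qquad XX^\top\succeq(b-\zeta)P.
\end{equation}

\begin{lemma}\label{lem:trunc}
Suppose that \eqref{eq:inv} holds. For every $Z$ of rank at most $k$, with nonzero singular values $\sigma_j$,
\[
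2\kappa\ip RZ\le\Big(1-\frac\gamma8\Big)\|X-Z\|_F^2+C\tau^2\sum_j\sigma_j^{-2}.
\]
\end{lemma}

\begin{proof}
Let $D=X-Z$.

\emph{Case 1: $\tau\le\beta b$.} Then $\zeta\le6\beta b\le b/2$. Put $h=\sqrt{m/k}\ge\kappa\sqrt{1+\gamma}$. By the Eckart--Young theorem,
\[
\|D\|_F^2-2h\ip RZ=\|X\|_F^2-\big(2\ip Z{X+hR}-\|Z\|_F^2\big)\ge\|X\|_F^2-\sum_{j\le k}\sigma_j^2(X+hR).
\]
Relative to $P$ and $P^\perp$, the matrix $(X+hR)(X+hR)^\top$ has diagonal blocks $XX^\top$ and $h^2RR^\top$. Its off-diagonal part has norm at most $h\zeta$. Removing that part changes the sum of the $k$ largest eigenvalues by at most $kh\zeta\le m\zeta$.

Suppose that $p$ of the $k$ largest eigenvalues of the block diagonal part come from the second block. Then $m-k+p$ eigenvalues of the first block are left over, and
\[
\|D\|_F^2-2h\ip RZ\ge(m-k+p)(b-\zeta)-ph^2(b+\zeta)-m\zeta\ge-3m\zeta.
\]
Here we used $m-k+p-ph^2=(m-k)(1-p/k)\ge0$.

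Eckart--Young also gives $\|D\|_F^2\ge(m-k)(b-\zeta)\ge\gamma mb/4$. Hence $3m\zeta\le18\beta mb\le\frac\gamma8\|D\|_F^2$. Since $\kappa/h\le(1+\gamma)^{-1/2}\le1-\gamma/4$, we conclude that
\[
2\kappa\ip RZ\le\Big(1-\frac\gamma4\Big)\Big(1+\frac\gamma8\Big)\|D\|_F^2\le\Big(1-\frac\gamma8\Big)\|D\|_F^2.
\]

\emph{Case 2: $\tau>\beta b$.} Then $\zeta\le6\tau$ and $\|R\|^2\le C\tau$. Take a singular value decomposition $Z=\sum_j\sigma_j\mathsf l_j\mathsf r_j^\top$, so that $\ip RZ=\sum_j\sigma_j\mathsf l_j^\top R\mathsf r_j$. A term with $\sigma_j<8\kappa\|R\|$ is at most
\[
\sigma_j\|R\|\le(8\kappa)^3\|R\|^4/\sigma_j^2\le C\tau^2/\sigma_j^2.
\]
For the other terms, use $R=P^\perp R$ and the identities
\[
\sigma_jP^\perp\mathsf l_j=-P^\perp D\mathsf r_j,\qquad\sigma_jR\mathsf r_j=RX^\top\mathsf l_j-RD^\top\mathsf l_j.
\]
They give
\[
\sigma_j\mathsf l_j^\top R\mathsf r_j\le\|D\mathsf r_j\|\Big(\frac\zeta{\sigma_j}+\frac{\|D^\top\mathsf l_j\|}{8\kappa}\Big).
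\]
By Cauchy--Schwarz, these terms sum to at most $\zeta(\sum_j\sigma_j^{-2})^{1/2}\|D\|_F+\|D\|_F^2/(8\kappa)$. Young's inequality now gives $2\kappa\ip RZ\le\frac12\|D\|_F^2+C\tau^2\sum_j\sigma_j^{-2}$.
\end{proof}

\subsection{Putting the Steps Together}

Privacy is Lemma~\ref{lem:priv}. The claims on width, time and rounds follow from the schedules, since $T=O(\log(2N))$. It remains to bound the risk.

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Let $Z$ keep those singular components of $\Theta^*$ that have $\lambda_j\ge\omega\nu$. Its columns are projections of the columns of $\Theta^*$, so their norms are at most $K$. Every matrix on the line through $Z$ and $\Theta^*$ has rank at most $k$. Hence $\ip{\nabla F(\Theta^*)}{Z-\Theta^*}=0$, and \eqref{eq:curv} gives
\begin{equation}\label{eq:drop}
F(Z)-F(\Theta^*)\le\kappa M\sum_{\lambda_j<\omega\nu}\lambda_j.
\end{equation}

Let $\Theta^t$ be the model after phase $t$, and let $d_t=\|\Theta^t-Z\|_F^2$. Consider phase $t$, with $\Theta=\Theta^{t-1}$. The two sides of \eqref{eq:curv} give
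\[
F(X)-F(Z)\le\ip{\nabla F(\Theta)}{X-Z}+\kappa\|X-\Theta\|_F^2-d_{t-1}.
\]
Substitute $\nabla F(\Theta)=2\kappa(\Theta-X-R+\Xi)$. Use $\ip RX=0$ and
\[
2\ip{\Theta-X}{X-Z}=d_{t-1}-\|X-\Theta\|_F^2-\|X-Z\|_F^2.
\]
The result is
\[
F(X)-F(Z)\le(\kappa-1)d_{t-1}-\kappa\|X-Z\|_F^2+2\kappa\ip RZ+2\kappa\ip\Xi{X-Z}.
\]
As $\rank(X-Z)\le2m$, the last term is at most $\frac\gamma{16}\|X-Z\|_F^2+Cm\|\Xi\|^2$.

Put $\kappa'=\kappa-1+\gamma/16$, so that $\kappa-1\le q\kappa'$. Clipping increases neither $F$, by \eqref{eq:clip}, nor the distance to $Z$. On the event \eqref{eq:inv}, Lemma~\ref{lem:trunc} therefore gives
\[
F(\Theta^t)-F(Z)\le\kappa'(qd_{t-1}-d_t)+Cm\|\Xi\|^2+\frac{C\tau^2}M\sum_{\lambda_j\ge\omega\nu}\frac1{\lambda_j}.
\]
Off this event the inequality holds after adding $CM$, because all columns of $\Theta^t$ and $Z$ are bounded. That adds at most $CM/N\le CMks$ in expectation. By Lemma~\ref{lem:noise} and \eqref{eq:tau},
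\[
\E F(\Theta^t)-F(Z)\le\kappa'\,\E(qd_{t-1}-d_t)+Ca_t^{-3}M\Psi,\qquad\Psi=ks+\sum_{\lambda_j\ge\omega\nu}\frac{\omega^2\nu^2}{\lambda_j}.
\]

Average with the output probabilities $(1-q)q^{T-t}$. The distance terms telescope to at most $\kappa'q^Td_0\le CMq^T$. The zero model contributes at most $CMq^T$ as well, and $q^T\le C/N$ by the choice of $T$. Finally, $q^{T-t}\le Ca_t^4$, so $\sum_tq^{T-t}a_t^{-3}\le C$. Thus $\E F(BW)-F(Z)\le CM\Psi$. Adding \eqref{eq:drop} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For a unit vector $v$ and $t\ge0$, the derivative of $t\mapsto F_i(tv)$ is at least $2t-2K$. This gives \eqref{eq:clip}. On the ball of radius $K$, both $|F_i-F_i(0)|$ and $\|\nabla F_i\|$ are at most $C$. The hypothesis on $g_i$ is the first claim of Lemma~\ref{lem:noise}. It implies $\|\E\xi_i\|\le C/\sqrt n$, and hence the last claim of that lemma. The proof of Theorem~\ref{thm:het} uses only these facts and \eqref{eq:curv}.
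\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $F(\Theta)=F(\Phi)+\|\Theta-\Phi\|_F^2$, $U=\Phi+\Xi$ and $\|\Phi\|_F^2\le K^2M$. In particular $\Delta\le K^2/k$. If $k\omega\nu>1$, the claimed bound is at least a constant and there is nothing to prove. So assume $k\omega\nu\le1$.

Let $\Sigma=\Phi\Phi^\top$, and let $P^*$ project onto $k$ leading eigenvectors of $\Sigma$. Put $D=P-P^*$ and $\mathcal R=-\ip D\Sigma\ge0$. By \eqref{eq:clip},
\begin{equation}\label{eq:risk}
F(BW)-F(\Theta^*)\le\mathcal R+\|P\Xi\|_F^2\le\mathcal R+k\|\Xi\|^2.
\end{equation}

\emph{Optimization error.} Apply Lemma~\ref{lem:filter} to $A=H+2\tau I$, with $\beta=k/N$ and the Chebyshev filter. For large $C_2$ its degree is less than $L$. On the event \eqref{eq:couple}, the projection in that lemma is thus feasible in the maximization that defines $P$, and $\widehat H$ may be replaced by $H$ there. The failure of either lemma adds at most $C/N$ to $\cE$. Otherwise,
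\[
-\ip DH\le4k\beta b\le4\beta\big(2\|\Phi\|_F^2+2k\|\Xi\|^2+3k\tau\big)=:\mathcal O.
\]
By Lemma~\ref{lem:noise}, \eqref{eq:tau} and $k\omega\nu\le1$, we have $\E\mathcal O\le CMks$. Expanding $H$ gives
\begin{equation}\label{eq:basic}
\mathcal R\le\mathcal O+2\ip{D\Phi}\Xi+k\|\Xi\|^2+\ip DG.
\end{equation}

\emph{Privacy noise.} We have $\tr D=0$ and $D^2=P^*P^\perp P^*+P^{*\perp}PP^{*\perp}$. So for every $\mu$ between the $(k+1)$-th and $k$-th eigenvalues of $\Sigma$,
\begin{equation}\label{eq:reg}
\mathcal R=\tr\big(|\Sigma-\mu I|\,D^2\big).
\end{equation}
Choosing the midpoint gives $\mathcal R\ge\frac12M\Delta\|D\|_F^2$. Since $\rank D\le2k$ and $\|D\|\le1$,
\[
\ip DG\le\min\{2k\tau,\ \sqrt{2k}\,\tau\|D\|_F\}\le\frac{\mathcal R}4+Ck\min\Big\{\tau,\frac{\tau^2}{M\Delta}\Big\}.
\]

\emph{Sampling noise.} Now let $\mu$ be the $k$-th eigenvalue. Let $E$ be the spectral projection of $\Sigma$ on $[\mu/2,2\mu]$, with $E=0$ if $\mu=0$. Every eigenvalue $z$ of $\Sigma$ on $\ran E^\perp$ has $\max\{z,\mu\}\le2|z-\mu|$. By \eqref{eq:reg},
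\[
\|DE^\perp\Phi\|_F^2\le2\mathcal R,\qquad\|E^\perp DE\Phi\|_F^2\le2\mu\|E^\perp D\|_F^2\le4\mathcal R.
\]
Write $D\Phi=DE^\perp\Phi+E^\perp DE\Phi+EDE\Phi$. Each summand has rank at most $2k$, so
\[
2\ip{D\Phi}\Xi\le\frac{\mathcal R}4+Ck\|\Xi\|^2+4k\|E\Xi\Phi^\top E\|.
\]
The projection $E$ is deterministic. If it is nonzero, then $\rank E\le2K^2M/\mu$ and $\|\Phi^\top E\|\le\sqrt{2\mu}$. Apply (S1) and (S3), on $\ran E$, to the centered part of $\Xi$, and apply Lemma~\ref{lem:noise} to its mean. This gives
\[
\E\|E\Xi\Phi^\top E\|\le C\sqrt{\frac{\mu\rank E}N}+CMe^{-N/2}\le C\sqrt{\frac MN}+\frac{CM}N.
\]

Insert these bounds into \eqref{eq:basic}, move $\mathcal R/2$ to the left, and take expectations. With \eqref{eq:risk} and \eqref{eq:tau}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}(a). If $N<k$, the zero model proves the upper bound. Otherwise $\omega\le1+\Lambda$, and $\omega\le2$ when $N\ge k\Lambda^2$. From \eqref{eq:params}, $\nu\ge\max\{1/M,d/(MN)\}$. Hence both $s$ and $1/\sqrt{MN}$ are at most $1/N+\nu$. Also $\min\{\lambda,\omega^2\nu^2/\lambda\}\le\omega\nu$. Now apply Theorem~\ref{thm:exact} or~\ref{thm:het}, together with $\cE\le C$.
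\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Preliminaries}

Let $\varphi(t)\propto(1-t^2)^8$ be a density on $[-1,1]$. Its score $\varphi'/\varphi$ has mean zero and a finite fourth moment.

\begin{lemma}[A smooth prior]\label{lem:prior}
For $p\ge p'$ there is a Lipschitz density $\pi$ on $\R^{p\times p'}$, supported on matrices with $\|V\|\le1$ and entries of size at most $p^{-1/2}$, such that $\E(\partial\log\pi/\partial V_{ab})^2\le Cp$ for every entry.
\end{lemma}

\begin{proof}
Let $\pi_0$ have independent entries $ct/\sqrt p$, with $t\sim\varphi$. By (S1) and (S3), a small $c\le1$ gives $\pi_0(\|V\|\le\frac12)\ge\frac12$. Take $\pi\propto\pi_0(V)(1-\|V\|)_+^2$. The normalizing constant is at least $1/8$. The map $V\mapsto\|V\|$ is $1$-Lipschitz in the Frobenius norm, so
\[
\E\|\nabla\log\pi\|_F^2=4\int\|\nabla\sqrt\pi\|_F^2\le64\Big(\int\|\nabla\sqrt{\pi_0}\|_F^2+1\Big)\le Cp^2p'.
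\]
All entries contribute equally, by invariance under row and column permutations.
\end{proof}

We use the van Trees inequality in the following form. Let $V\sim\pi$, and let $v\in\R^{d'}$ be a block of its entries. Let $S$ be the score with respect to $v$ of all client variables. Let $O$ be generated from these variables without further access to $V$. For a bounded estimator $\hat v(O)$, integration by parts gives $d'=\E\ip{\hat v-v}{\nabla_v\log\pi+S}$. Conditioning on $(O,V)$ and applying Cauchy--Schwarz yields
\begin{equation}\label{eq:vt}
\E\|\hat v-v\|^2\ge\frac{d'^2}{2\E\|\nabla_v\log\pi\|^2+2\mathcal I},\qquad\mathcal I=\E\big\|\E[S\mid O,V]\big\|^2.
\end{equation}
On a Gaussian instance with $\rank\Phi\le k$, we have $\cE=\frac1M\sum_i\E\|Bw_i-\phi_i\|^2$. Projecting each $Bw_i$ onto the ball of radius $2$ only reduces this error. So for such instances we may assume that estimators and losses are bounded.

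\subsection{The Information in a Private Transcript}

The next lemma will be applied with $V$ fixed.

\begin{lemma}\label{lem:info}
Let $Y_1,\dots,Y_M$ be independent, where $Y_l$ includes the dataset of client $l$. Let $S_l$ be a function of $Y_l$ with at most $d$ coordinates, which vanishes outside an event $A_l$ determined by $Y_l$. Suppose that, given $A_l$, it has mean zero, covariance at most $JI$, and $\E\|S_l\|^4\le CJ^2d^2$. Fix $i$, and suppose that $\Pr(A_l)\le p$ for $l\ne i$.

For any protocol in Theorem~\ref{thm:lower}, and for $O=\mathsf T$ or $O=(\mathsf T,Y_i)$,
\[
\E\Big\|\sum_{l\ne i}\E[S_l\mid O]\Big\|^2\le CJ(\chi p^2\rho+1).
\]
If $O=\mathsf T$, the same bound holds for the sum over all $l$.
\end{lemma}

\begin{proof}
Fix $l$, with $l\ne i$ unless $O=\mathsf T$. Put $h_l=\E[S_l\mid O]$, $z=\E\|h_l\|^2$, $p_l=\Pr(A_l)$ and $f=\ip{h_l(O)}{S_l}$.

Let $\mathbb P$ be the law of $(Y_l,O)$ given $A_l$. Define $\mathbb Q$ in the same way, except that the protocol is run on an independent, unconditioned copy of $Y_l$. Under $\mathbb Q$, the observation $O$ has its original law and is independent of $Y_l$. Therefore
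\[
z=p_l\,\E_{\mathbb P}f,\qquad\E_{\mathbb Q}f=0,\qquad\E_{\mathbb Q}f^2\le Jz.
\]
The laws $\mathbb P$ and $\mathbb Q$ are mixtures, with the same weights, of runs on neighboring inputs. So they inherit the privacy guarantee.

For a $\rho$-private protocol, $\E_{\mathbb Q}(d\mathbb P/d\mathbb Q-1)^2\le e^{2\rho}-1\le7\rho$. Cauchy--Schwarz gives $z\le p_l\sqrt{7\rho Jz}$.

For an $(\varepsilon,\delta)$-private protocol, consider the measure $\mathbb M=(\mathbb P-e^\varepsilon\mathbb Q)_++(\mathbb Q-e^\varepsilon\mathbb P)_+$. It has mass at most $2\delta$, and it satisfies $\mathbb M\le\mathbb P+\mathbb Q$ and $|\mathbb P-\mathbb Q|\le2\varepsilon\mathbb Q+\mathbb M$. Hence
\[
\E_{\mathbb P}f\le2\varepsilon\sqrt{Jz}+\sqrt{2\delta(\E_{\mathbb P}f^2+\E_{\mathbb Q}f^2)}.
\]
By Cauchy--Schwarz and Jensen's inequality, $p_l\E_{\mathbb P}f^2\le\E\|S_l\|^4\le CJ^2d^2$ and $z\le Jd$. So $z\le2\varepsilon p_l\sqrt{Jz}+C\sqrt\delta Jd$.

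In both cases $z\le CJ(p_l^2\rho+M^{-2})$. In the central model the triangle inequality finishes the proof.

In the local model, each transcript entry changes only the conditional law of its sender's variables and private randomness. By induction on the entries, the $Y_l$ remain independent given $O$. Thus $\E\ip{h_l}{h_{l'}}=\E\ip{S_l}{S_{l'}}=0$ for $l\ne l'$, and the squared norms add. In either model, the term $l=i$ contributes at most $CJ$ when $O=\mathsf T$.
\end{proof}

\subsection{Three Families of Instances}

\textbf{Family 1: unknown heads.}
Let $k\le\min\{M,N,d\}$, $\lambda_1\ge\dots\ge\lambda_k\ge1/N$ and $\sum_j\lambda_j\le1$. Choose $k$ orthonormal vectors in $\R^M$ with entries of size at most $\sqrt{2/M}$, for example from the discrete cosine basis. Multiply the $j$-th by $\sqrt{M\lambda_j}$, and use them as the rows of $W^0$. Draw $V\in\R^{M\times k}$ from Lemma~\ref{lem:prior}. Let the first $k$ rows of $\Phi$ be
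\[
W^0+\tfrac12\sqrt{M/N}\,V^\top,
\]
and let the other rows vanish. The columns have norm at most $\sqrt2+\frac12$. By Weyl's inequality, the $j$-th eigenvalue of $\Phi\Phi^\top/M$ lies in $[\lambda_j/4,4\lambda_j]$.

The full data carry Fisher information $M/4$ about each entry of $V$. By \eqref{eq:vt}, every estimator of that entry has mean squared error at least $c/M$. The corresponding entry of $\Phi$ thus has error at least $c/N$. Averaged over the prior,
\begin{equation}\label{eq:f1}
\cE\ge ck/N.
\end{equation}

\smallskip\noindent\textbf{Family 2: hidden groups.}
Let $N\le d$, $2k\le d$ and $\sum_j\lambda_j\le1$. Draw $V=[v_1,\dots,v_k]\in\R^{(d-k)\times k}$ from Lemma~\ref{lem:prior}. Independently, each client joins group $j$ with probability $\lambda_j$, and then has model $(e_j,v_j)\in\R^k\times\R^{d-k}$. A client in no group has model $0$. Thus $\rank\Phi\le k$.

Fix $i$ and $j$, and condition on client $i$ being in group $j$. Let $Y_l$ consist of the group and the dataset of client $l$, and let $A_l$ be the event that $l$ is in group $j$. Its score with respect to $v_j$ is
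\[
S_l=\mathbf 1_{A_l}\sum(y-x^\top\phi_l)\,x',
\]
where the sum is over its samples and $x'$ denotes the last $d-k$ coordinates of $x$. Lemma~\ref{lem:info} applies with $J=N$, $p=\lambda_j$ and $O=(\mathsf T,Y_i)$. Also $\E\|S_i\|^2\le Nd$ and $\E\|\sum_{l\ne i}S_l\|^2\le M\lambda_jNd$. Therefore
\[
\mathcal I\le C\big(Nd+\min\{M\lambda_jNd,\ \chi\lambda_j^2N\rho\}\big).
\]
The vector $Bw_i$ is a function of $O$. Since $N\le d$, we have $Nd\le d^2$ and $\nu^2\le2d^2/(N\chi\rho)$. By \eqref{eq:vt}, the conditional error of client $i$ is at least
\[
c\min\Big\{1,\ \frac d{MN\lambda_j}+\frac{\nu^2}{\lambda_j^2}\Big\}.
\]
Multiply by $\lambda_j$, sum over $j$ and average over $i$. Averaged over the prior,
\begin{equation}\label{eq:f2}
\cE\ge c\sum_j\min\Big\{\lambda_j,\ \frac d{MN}+\frac{\nu^2}{\lambda_j}\Big\}.
\end{equation}

\smallskip\noindent\textbf{Family 3: hidden groups with individual deviations.}
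Let $k\le m\le c_0d$, with $N$ arbitrary. Draw $v_1,\dots,v_k$ and $z_1,\dots,z_M$ independently in $\R^d$, with independent coordinates $t/\sqrt d$, $t\sim\varphi$. Each client independently joins group $j\in[k]$ with probability
\[
p=\min\Big\{\frac1k,\ c_1\sqrt{\frac d{\chi\rho}}\Big\},
\]
where $c_1$ is a small constant. Client $l$ has model $\phi_l=v_j+z_l/20$ if it is in group $j$, and model $0$ if it is in no group.

Condition on client $i$ being in group $j$, and write $v=v_j$ and $V=[v_1,\dots,v_k]$. Let $Y_l$ consist of the group, the model and the dataset of client $l$. The law of $Y_l$ depends on $v$ only through a translation of the density of $\phi_l$, on the event that $l$ is in group $j$. On that event its score has independent coordinates $-20\sqrt d\,\varphi'(t)/\varphi(t)$. Lemma~\ref{lem:info}, with $J=Cd$ and $O=\mathsf T$, gives
\[
\mathcal I=\E\big\|\E[S\mid\mathsf T,V]\big\|^2\le C(c_1^2d^2+d).
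\]

Since $((1-t^2)\varphi)'=-18t\varphi$, every continuously differentiable $g$ satisfies
\[
18d\,\E[v^{(a)}g(V)]=\E\big[(1-d\,(v^{(a)})^2)\,\partial_ag(V)\big],
\]
where $v^{(a)}$ is the $a$-th coordinate of $v$ and $\partial_a$ is the derivative in it. Taking $g=v^{(a)}$ shows that $\E\|v\|^2=1/19$.

Let $P$ project onto $\ran B$, and take $g=\E[(Pv)^{(a)}\mid V]$. Then $\partial_ag=\E[P_{aa}+(Pv)^{(a)}S^{(a)}\mid V]$. The weights $1-d(v^{(a)})^2$ lie in $[0,1]$. Sum over $a$, condition on $(\mathsf T,V)$, and use $\|Pv\|\le1$. This gives
\[
18d\,\E\|Pv\|^2\le m+\sqrt{\mathcal I}.
\]
Note that $d\ge1/c_0$. For small $c_0$ and $c_1$ we obtain $\E\|Pv\|^2\le1/38$, and so $\E\|P^\perp v\|^2\ge1/38$.

Whatever head client $i$ chooses,
\[
\|Bw_i-\phi_i\|^2\ge\|P^\perp\phi_i\|^2\ge\tfrac12\|P^\perp v\|^2-\tfrac1{400}.
\]
The matrix that assigns $v_j$ to the members of group $j$, and $0$ to the other clients, has rank at most $k$. Its error is at most $1/400$ at each group member and zero elsewhere. Averaged over the prior,
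\begin{equation}\label{eq:f3}
\cE\ge kp\Big(\frac1{76}-\frac1{200}\Big)\ge c\min\Big\{1,\ k\sqrt{\frac d{\chi\rho}}\Big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Take $c_0\le1/2$. If $N\le d$, use \eqref{eq:f2} with all $\lambda_j=\min\{1/k,\nu\}$. If $N>d$, then $\nu^2\le2d/(\chi\rho)$, and we use \eqref{eq:f3}. In both cases some instance has $\cE\ge c\min\{1,k\nu\}$.

If $M<k$, then $k\nu\ge1$ and we are done. Otherwise use Family~1 with $k'=\min\{k,N\}$ in place of $k$ and all $\lambda_j=1/k'$. It gives an instance with $\cE\ge c\min\{1,k/N\}$. The larger of the two bounds proves (a).

\emph{Part (b).} The hypotheses imply $k\le\min\{M,N\}$. Family~1 has the required spectrum and gives $ck/N$ by \eqref{eq:f1}.

Since $\lambda_j\ge d/(MN)$, the right side of \eqref{eq:f2} is at least
\begin{equation}\label{eq:last}
c\Big(\frac{kd}{MN}+\sum_j\min\Big\{\lambda_j,\frac{\nu^2}{\lambda_j}\Big\}\Big),
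\end{equation}
which is at least $ck/M$. In Family~2, let $n_j$ be the size of group $j$. Then $\Phi=\binom IVW$, where $WW^\top=\diag(n_j)$ and the singular values of $\binom IV$ lie in $[1,\sqrt2]$. So $\Phi$ has the required rank and spectrum whenever $n_j\in[M\lambda_j/2,2M\lambda_j]$ for all $j$.

By Chernoff's bound, this fails with probability at most $2ke^{-M\lambda_k/8}$. The loss is bounded, and $M\lambda_k\ge C\log(2M)$. For large $C$, the exceptional instances therefore contribute at most half of \eqref{eq:last}. Hence some instance with the required spectrum has excess risk at least half of \eqref{eq:last}. Taking the larger of this bound and $ck/N$ proves (b). \qed

\end{document}
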